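# An ellipsoid method with sublogarithmic oracle complexity for analytic convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a convex function on the cube $[-2,2]^n$ that has a minimizer in $[-1,1]^n$ and extends holomorphically, with modulus at most 1, to a complex neighborhood of width $r\le1$. We construct a deterministic ellipsoid method that finds an $\varepsilon$-optimal point with $\mathrm{poly}(n)\,m^{3/4}\ln^2m\,\ln(m/r)$ calls to an exact first-order oracle, where $m=\ln(3/\varepsilon)$. The linear rate of cutting plane methods is thus beaten uniformly on this class, with an exponent independent of the dimension. No strong convexity, error bound or nondegeneracy is assumed. Over a polytope in $[-1,1]^n$ the bound is multiplied by the number of faces. We also show that every deterministic method needs $\Omega(\sqrt{m/\ln m})$ calls, which is nearly tight for $n=1$ and fixed $r$.

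*Keywords:* Ellipsoid method; Convex optimization; Analytic functions; Oracle complexity

## 1. Introduction

### 1.1. The linear rate of cutting plane methods

We study the problem

$$(\mathrm P):\qquad \min\{f(x):x\in X\},$$

where $X\subseteq\mathbb R^n$ is a known convex set and the convex function $f$ is given by an oracle returning $f(x)$ and $\nabla f(x)$. The ellipsoid method reaches relative accuracy $\varepsilon$ with $O(n^2\ln(1/\varepsilon))$ calls. The best cutting plane methods need $O(n\ln(1/\varepsilon))$ calls [5,7].

Beck and Sabach [1] asked whether differentiability can be used to improve the ellipsoid method. For an $L$-Lipschitz gradient and an initial radius $R$, they derived deep cuts from the gradient mapping and proved the iteration bound $n(n+1)\ln(2LR^2/\varepsilon)$. Under their assumption the logarithm cannot be avoided. Indeed, Obozov and Gasnikov [8] show that the optimal number of calls is of order $1+n\ln(1+\sqrt{LR^2/\varepsilon}/n)$.

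Faster local convergence is known when the Hessian at the solution is nonsingular, or when a suitable error bound holds [6,10]. The region of fast convergence depends on the constants in these hypotheses, so they give no uniform bound for a class with arbitrarily flat minima. For general convex polynomials, the polynomial time algorithm of [13] relies on the ellipsoid method and inherits its linear rate.

### 1.2. The analyticity assumption

Let $Q_0=[-2,2]^n$, and let $0<r\le1$ be known.

**Assumption 1.** The function $f:Q_0\to\mathbb R$ is convex. It extends holomorphically to a neighborhood of $\{z\in\mathbb C^n:\operatorname{dist}(z_i,[-2,2])\le r\text{ for all }i\}$, and $|f|\le1$ on this set.

After scaling, this covers convex polynomials, positive sums of exponentials, log-sum-exp functions and logistic losses.

**Main question:** does analyticity alone allow $o(\ln(1/\varepsilon))$ oracle calls, at a cost polynomial in the dimension?

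We show that it does. Put $m=\ln(3/\varepsilon)$. If $f$ has a minimizer over $Q_0$ in $[-1,1]^n$, then

$$(2n)^{O(1)}\,m^{3/4}\,\ln^2m\,\ln(m/r)$$

calls suffice (Theorem 3.1). For fixed $n$ and $r$, the worst-case error after $N$ calls is therefore at most $\exp(-N^{4/3-o(1)})$. No deterministic method can have an exponent of $m$ below $1/2$ (Theorem 4.1).

We do not close the gap between $1/2$ and $3/4$ for $n\ge2$. Constraints are covered only for polytopes, at an extra factor equal to the number of faces. Arithmetic is exact, and only oracle calls are counted.

The method rests on the following dichotomy. At each level of accuracy, $f$ grows away from its minimizer like some power $t^k$ in each direction. If $k$ is large, shrinking that direction by a modest factor gains about $k$ digits, so ordinary cuts are efficient. If $k$ is small, it can change only a few times, because it is a monotone integer. Between changes, two gradients locate the center in that direction to high precision.

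Several ingredients have precedents. Describing convex level sets by orders of vanishing along lines goes back to work on hypersurfaces of finite type [3,12]. Locating a cluster of $k$ roots through the $(k-1)$st derivative is used in root finding [11]. For $k=2$ our sweep reduces to the construction of conjugate directions (compare [9]). Shallow cuts are due to Yudin and Nemirovski (see [5]).

## 2. An ellipsoid method with extrapolation

### 2.1. A model problem

Fix $m\ge2$ and an integer $\Delta\ge\max\{n,m,3\}$. Put $\rho=2n^{3/2}$ and $\zeta=e^{-2m}/(16\rho)$. A *model problem* consists of a known full-dimensional polytope $Q\subset\mathbb R^n$ and a convex differentiable function $G$ on $Q$, given by an oracle, with the following properties.

**(M1)** There is a polynomial $F$ of degree at most $\Delta$, convex on $Q$, such that $|F-G|\le\zeta$ and $|\langle\nabla F-\nabla G,u\rangle|\le\zeta$ on $Q$ for all $u\in Q-Q$.

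**(M2)** $F>\min_QF+1$ on $\partial Q$.

**(M3)** An ellipsoid containing $Q$, of volume at most $\Delta^n\operatorname{Vol}K(0)$, is known. Here

$$K(s)=\{x\in Q:F(x)\le\min\nolimits_QF+e^{-s}\},\qquad s\ge0.$$

The method does not know $F$. We call $s$ the *level*.

**Lemma 2.1.** *Let $f$ satisfy Assumption 1. Choose $q=O(m+\ln n)$ so that $w(x)=\sum_i(2x_i/3)^{2q}$ is at most $e^{-m}$ on $[-5/4,5/4]^n$ and at least $4$ on $\partial Q_0$. Let $H$ be an affine subspace of positive dimension that meets $[-1,1]^n$. Then $G=f+w$ on $Q=Q_0\cap H$ is a model problem in dimension $\dim H$, with $\Delta=(nm/r)^{O(1)}$.*

**Proof.** The tensor Chebyshev coefficient of $f$ with index $\alpha$ has modulus at most $2^n(1+r/4)^{-|\alpha|}$, by [14, Theorem 8.1] applied in each variable. The partial derivatives of order at most two of the corresponding basis polynomial are bounded by $|\alpha|^4$ when $\alpha\ne0$. Truncation at a total degree $(nm/r)^{O(1)}$ therefore approximates $f$, its gradient and its Hessian on $Q_0$ within $\zeta'=\zeta/(20n)$. Adding $\zeta'\|x\|_2^2+w$ gives a convex polynomial satisfying (M1).

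We have $-1\le\min_QG\le1+e^{-m}$, and $G\ge3$ on the relative boundary of $Q$. This gives (M2). On a ball of radius $1/4$ in $H$ we have $F-\min_QF\le3$. By convexity, $K(0)$ contains a ball of radius $1/12$. This gives (M3) once $\Delta\ge48\sqrt n$. □

In the analysis of a model problem we translate coordinates and values so that $F$ is minimized at $0$ and $F(0)=0$. Then $e^{-t}K(s)\subseteq K(s+t)$ for $t\ge0$.

### 2.2. Two uses of shallow cuts

For an ellipsoid $E$ with center $c_E$, let $E[t]=c_E+t(E-c_E)$. The *test points* of $E$ are the $2n$ ends of the principal axes of $E[1/(2n)]$. Their convex hull contains $E[1/\rho]$. If the boundary of a half-space passes through a test point, then the part of $E$ in that half-space lies in an explicit ellipsoid of volume at most $e^{-\Omega(1/n)}\operatorname{Vol}E$ [5, Section 3.3]. This update is a *shallow cut*.

**Definition 1** (*Rounding*). A rounding at level $s$ consists of a set $S=\{x\in Q:G(x)\le\theta\}$, with $\theta$ known, and an ellipsoid $E$, such that

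$$K(s+\ln8\rho)\subseteq S\subseteq K(s),\qquad E[1/\rho]\subseteq S\subseteq E.$$

The next lemma makes it safe to start from an ellipsoid that is only a guess.

**Lemma 2.2.** *Given an ellipsoid $E_0$, a level $s\le2m$ and a number $B\ge n\ln(2n)$, there is a procedure that makes $O(n^2B)$ calls and either fails or returns a rounding at level $s$. It does not fail if*

$$K(s)\subseteq E_0\quad\text{and}\quad\operatorname{Vol}E_0\le e^B\operatorname{Vol}K(s).\tag{2.1}$$

**Proof.** Put $\mu=e^{-s}/(4\rho)$ and start with $E=E_0[4\rho]$. Repeat the following.

- If a test point is outside $Q$, cut through it parallel to a violated face.
- Otherwise evaluate $G$ at the center and at the test points, and let $U$ be the least value seen so far. If a test point has value above $U+\mu$, cut with its gradient.
- Otherwise stop with $\theta=U+\mu$, and accept if all test points lie in $E_0$.

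The procedure fails if it does not accept within a suitable budget of $O(nB)$ cuts.

Let $x_G$ minimize $G$, with value $G^*$. By (M1), the set $K'=K(s+\ln8\rho)$ contains $x_G$, and $G\le G^*+\mu$ on $K'$. Thus no point of $K'$ is ever cut.

At a stop we have $K'\subseteq S$ and $E[1/\rho]\subseteq S$, and no point of $S$ has been cut. If also $x_G\in E$, then $c_E-(x_G-c_E)/\rho\in S$, and convexity gives

$$\theta-\mu\le G(c_E)\le\frac{G^*+\rho\theta}{1+\rho}.$$

Hence $\theta-G^*\le(1+\rho)\mu$, which implies $S\subseteq K(s)$.

Suppose that the procedure accepts. Then $E\subseteq E_0[1+\rho]$ and $S\cap E_0[4\rho]\subseteq E$. The convex set $S$ meets the interior of $E_0[4\rho]$ but not its boundary, so $S\subseteq E$. In particular $x_G\in E$, and the output is a rounding.

Now assume (2.1). Every ellipsoid contains $K'$, and $\operatorname{Vol}K'\ge(8\rho)^{-n}\operatorname{Vol}K(s)$. The procedure therefore stops within its budget, with $x_G\in E$. The test points then lie in $S\subseteq K(s)\subseteq E_0$, so it accepts. □

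The second procedure maintains an ellipsoid $A$, called the *anchor*. Its purpose is to keep our base points fixed in directions in which the level sets hardly shrink.

**Lemma 2.3.** *Let $(S,E)$ be a rounding, $Z$ a known ellipsoid of vectors with $Z=-Z$, and $A\supseteq S+Z$ a known ellipsoid. With $(2n)^{O(1)}$ calls one can either*

(i) *make a shallow cut of $A$ that retains $S+Z$, or*

(ii) *verify that $A[1/(2\rho)]\subseteq S+Z$ and find $x\in S$ with $x-c_A\in Z$.*

**Proof.** Use the metric in which $A$ is a unit ball, and put $\beta=1/(2\rho)$. A linear form of norm one can be maximized over $S$, and hence over $S+Z$, within $\beta/4$. The classical ellipsoid method started from $E$ does this with $O(n^2\ln(2n))$ calls.

For each test point $p$ of $A$ we run Gilbert's iteration [4]. Given $u\in S+Z$ with $|p-u|>\beta$, put $g=(p-u)/|p-u|$. Let $u'\in S+Z$ maximize $\langle g,\cdot\rangle$ within $\beta/4$. If $\langle g,u'\rangle\le\langle g,p\rangle-\beta/4$, then $g$ gives a cut through $p$, and (i) holds. Otherwise $\langle p-u,u'-u\rangle\ge3\beta^2/4$. Replacing $u$ by $u+\beta^2(u'-u)/8$ then lowers $|p-u|^2$ by at least $\beta^4/8$.

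If no cut is found, then after $O(n\beta^{-4})$ steps each test point is within $\beta$ of a point of $S+Z$ whose decomposition is known. By comparison of support functions, the hull of these points contains $A[1/\rho-\beta]$. Writing $c_A$ as a convex combination of them gives $x$. □

### 2.3. The sweep

Suppose that we have roundings at levels $s$ and $s^-=s-L$. Let $|\cdot|$ and $|\cdot|_-$ be the Euclidean norms defined by their ellipsoids. Choose a basis $e_1,\dots,e_n$ that is orthonormal for $|\cdot|$ and orthogonal for $|\cdot|_-$, ordered so that $\mu_j=|e_j|_-$ is nondecreasing.

Given a cutoff $d\ge2$, let $J$ be the number of indices with $\mu_j\le e^{-L/(d+1/2)}$. For $j\le J$ let $k_j$ be the integer nearest to $L/\ln(1/\mu_j)$. Put $V=\operatorname{span}(e_1,\dots,e_J)$. The large number $T$ is specified in Section 2.4.

**The sweep from a point $c$**

- *Initialization.* Set $\tilde c=c$ and $\tilde v_i=e_i$ for $i\le J$.
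- *General Step* ($j=1,\dots,J$). Compute $g_\pm=\nabla G(c\pm T\tilde v_j)$ and

$$\tilde a(u)=\frac{\langle g_+-g_-,u\rangle}{\langle g_+-g_-,\tilde v_j\rangle},\qquad \tilde\xi=\frac{T}{k_j-1}\cdot\frac{\langle g_++g_-,\tilde v_j\rangle}{\langle g_+-g_-,\tilde v_j\rangle}.\tag{2.2}$$

Replace $\tilde c$ by $\tilde c-(\tilde\xi+\tilde a(\tilde c-c))\tilde v_j$. For $j<i\le J$, replace $\tilde v_i$ by $\tilde v_i-\tilde a(\tilde v_i)\tilde v_j$.

The sweep fails if some $k_j<2$, a denominator vanishes, or a query lies outside $Q$.

**Remark 2.1.** If $G(c+t\tilde v_j)$ equals a constant plus a positive multiple of $(t+\xi)^{k_j}$, with $k_j$ even, then $\tilde\xi\to\xi$ as $T\to\infty$. Thus (2.2) estimates the position of the center, whereas an ordinary cut only tells on which side it lies.

### 2.4. The extrapolated ellipsoid (EE) method

Let $C$ be a sufficiently large absolute constant, and let $D$ be the power of two in $[m^{1/4},2m^{1/4})$. Put

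$$\omega=Cn\ln\Delta,\qquad T=e^{(n+1)D\omega},\qquad\Lambda=6n\omega D^3.$$

**The EE method**

- *Initialization.* Apply Lemma 2.2 to the ellipsoid of (M3), at level $s=m$ if $m<\Lambda$ and at level $s=0$ otherwise, with $B=\omega+ns$.
- *General Step* (given a rounding $(S,E)$ at a level $s<m$).
  - **A.** If $s$ is the first visited level with this value of $\lfloor s/\Lambda\rfloor$, reset $Z=T^{-3}(E-c_E)$ and $A=E[2]$. Apply Lemma 2.3, updating $A$, until (ii) yields a point $x$. Put $q_0=x+(c_E-x)/(8\rho)$.
  - **B.** If $s\ge2\Lambda$, let $s^-$ be the last visited level not exceeding $s-\Lambda$. Try $d=D,D/2,\dots,2$ as follows, and end the general step at the first success.
    - **B.1.** Sweep from $q_0$ and from $q_i=q_0+e_i/(16\rho^2)$ for $i>J$. Call the resulting points $\tilde c_0$ and $\tilde c_i$.
    - **B.2.** For $j\le J$ put $w_j=e^{-d\omega/k_j}\tilde v_j$, using the sweep from $q_0$. For $i>J$ put $w_i=16\rho^2(\tilde c_i-\tilde c_0)$.
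    - **B.3.** Apply Lemma 2.2 at level $s+d\omega$, with $B=6n^2\omega$, to
    $$E_0=\Big\{\tilde c_0+\sum\nolimits_it_iw_i:\|t\|_2\le e^{3n\omega}\Big\}.$$
  - **C.** If there was no success, apply Lemma 2.2 to $E$ at level $s+\omega$, with $B=6n^2\omega$. We regard this as the case $d=1$.
- *Output.* When $s\ge m$, return $c_E$.

Condition (2.1) always holds in the initialization and in Step C. Each step raises the level by at least $\omega\ge\ln8\rho$, so the sets $S$ are nested and $A\supseteq S+Z$ is preserved. The method therefore terminates, and its output satisfies

$$G(c_E)\le\min\nolimits_QG+2e^{-m}.\tag{2.3}$$

It remains to show that Step B usually succeeds with a large $d$.

## 3. Complexity analysis of the EE method

We write $a\lesssim b$ if $a\le\Delta^{cn}b$, and $a\approx b$ if $a\lesssim b\lesssim a$. We write $O_d(b)$ for a quantity of modulus at most $\Delta^{cnd}b$. Here $c$ stands for absolute constants that do not depend on $C$. Only finitely many occur, and we take $C\ge10c$ for all of them. The hidden factors are thus at most $e^{\omega/10}$ and $e^{d\omega/10}$, respectively.

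For a cutoff $2\le d\le D$ put

$$\ell=d\omega,\qquad\tau=d^2\omega,\qquad h=(3n+2)\tau,\qquad\delta=1/(48\rho^2).$$

We will use the inequalities

$$3\tau\le h\le\Lambda,\qquad e^{-\Lambda/D}\le T^{-3},\qquad\frac{\tau}{k}-\frac{\tau}{k+1}\ge\frac\omega2\quad(1\le k\le d).\tag{3.1}$$

### 3.1. Degrees of the level sets

Write $F=\sum_{i=2}^\Delta F_i$ with $F_i$ homogeneous of degree $i$. Let $\|\cdot\|_s$ be the norm with unit ball $K(s)\cap-K(s)$, and put

$$N_s(v)=\max_i\big(e^s|F_i(v)|\big)^{1/i}.$$

For $v\ne0$, let $\deg_sv$ be the largest index attaining this maximum. We write $F^{(i)}(x)[u_1,\dots,u_i]$ for the $i$th derivative. Markov's inequality states that a polynomial of degree at most $\Delta$ bounded by $1$ on $[-1,1]$ has derivative bounded by $\Delta^2$ there [2].

**Lemma 3.1.**

(i) *We have $\|v\|_s\le2N_s(v)$. The functions $\|\cdot\|_s$, $N_s$ and the norm of a rounding at level $s$ agree within factors $\Delta^{O(1)}$, and are at most $\Delta^{O(1)}$ on $K(s)$.*

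(ii) *The degree $\deg_sv$ is nonincreasing in $s$, and for $\sigma\le s$,*

$$\frac{s-\sigma}{\deg_\sigma v}\le\ln\frac{N_s(v)}{N_\sigma(v)}\le\frac{s-\sigma}{\deg_sv}.\tag{3.2}$$

(iii) *If $x\in(1-\delta)K(s)$ and $0\le\sigma\le s$, then $x+\delta K(\sigma)\subseteq K(\sigma)$ and*

$$|F^{(i)}(x)[u_1,\dots,u_i]|\le e^{-\sigma}(\Delta^3/\delta)^i\prod\nolimits_l\|u_l\|_\sigma.\tag{3.3}$$

**Proof.** (i) If $N_s(v)\le1/2$, then $|F|<e^{-s}$ on $[-v,v]$. By (M2) this segment cannot reach $\partial Q$, so it lies in $K(s)$. If $v\in K(s)$, then Markov's inequality on $[0,v]$ gives $N_s(v)\le2\Delta^2$. The comparison with a rounding follows from $K(s)/(8\rho)\subseteq E$ and $E[1/\rho]\subseteq K(s)$.

(ii) The function $s\mapsto\ln N_s(v)$ is a maximum of affine functions with slopes $1/i$.

(iii) The inclusion follows from convexity. For unit vectors $u_l$ and $1\le i\le\Delta$, apply Markov's inequality once in each variable to $F(x+(\delta/i)\sum_lt_lu_l)$ on $[-1,1]^i$. □

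**Definition 2** (*Principal degrees*). For $j=1,\dots,n$ let

$$\kappa_j(s)=\max_{\dim U=n-j+1}\ \min_{0\ne u\in U}\deg_su,$$

where $U$ ranges over linear subspaces. A level $s\ge2\Lambda$ is *$d$-regular* if every function $\min\{\kappa_j,d+1\}$ is constant on $[s-2\Lambda,s+h]$.

We have $2\le\kappa_1\le\dots\le\kappa_n$, and each $\kappa_j$ is nonincreasing in $s$. The truncated functions therefore have at most $nd$ jumps in total.

Estimate (3.3) loses a factor exponential in the order of the derivative. The next two lemmas avoid this loss where it matters.

**Lemma 3.2.** *Let $R(t)=\sum_{|i|\le\Delta}R_it^i$ satisfy $|R|\le1$ on $[t_0,\Delta^4t_0]$, where $t_0>0$. Then $|R_0|\le e^5$.*

**Proof.** Rescale so that $t_0=\Delta^{-2}$. Then $R(t)+R(1/t)=p(t+1/t)$ for a polynomial $p$ of degree at most $\Delta$, with $|p|\le2$ on $[2,\Delta^2]$. Outside an interval, a polynomial bounded on it grows no faster than the corresponding Chebyshev polynomial [2]. Hence $|p|\le2\exp(4\Delta/\sqrt{\Delta^2-2})\le2e^5$ on $[-2,2]$. Finally, $2R_0$ is the mean of $p(2\cos\vartheta)$ over $\vartheta\in[0,2\pi]$. □

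**Lemma 3.3** (*Two-Sided Cut Property*). *Let $2\le k\le d$ and $2\tau\le s\le b$. Suppose that $\deg_\sigma v=k$ for all $\sigma\in[s-2\tau,b+2\tau]$ and that $y\in(1-\delta)K(b+2\tau)$. Then $k$ is even and $F^{(k)}(y)[v^k]\ge\Delta^{-O(k)}|F_k(v)|$. Moreover,*

$$a(u)=\frac{F^{(k)}(y)[v^{k-1},u]}{F^{(k)}(y)[v^k]},\qquad\xi=\frac{F^{(k-1)}(y)[v^{k-1}]}{F^{(k)}(y)[v^k]}\tag{3.4}$$

*satisfy*

$$\|a(u)v\|_\sigma\le\Delta^{O(1)}\|u\|_\sigma,\qquad\|\xi v\|_\sigma\le2\qquad(u\in\mathbb R^n,\ s\le\sigma\le b).$$

**Proof.** Scale $v$ so that $|F_k(v)|=1$, and put $t_\sigma=e^{-\sigma/k}$. Then $N_\sigma(v)=1/t_\sigma$ on the given interval. Write $\phi(t)=F(y+tv)=\sum_i\phi_it^i$ and $M(t)=\max_i|\phi_i|t^i$.

There is $P=\Delta^{O(1)}$, with $P>\Delta$, such that on this interval

$$M(t_\sigma/P)\le t_\sigma^k,\qquad M(Pt_\sigma)\ge t_\sigma^k/(\Delta+1).$$

The first bound is (3.3). For the second, the ray $y+tv$ leaves $K(\sigma)$ at some $t\le Pt_\sigma$, and $\phi(t)=e^{-\sigma}$ there. Consequently,

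$$-2k\ln P\le\ln M(t)-k\ln t\le k\ln P\qquad(Pt_{b+2\tau}\le t\le t_{s-2\tau}/P).$$

If an index $i\ne k$ attains $M(t)$, then moving $\ln t$ by $4k\ln P$ in the direction of the sign of $i-k$ raises the middle expression by at least $4k\ln P$. Since $5k^2\ln P\le\tau$, it follows that

$$M(t)=|\phi_k|t^k\quad(t_{b+\tau}\le t\le t_{s-\tau}),\qquad P^{-2k}\le|\phi_k|\le P^k.\tag{3.5}$$

By Lemma 3.1(iii) at level $s-2\tau$, the points $y+tv$ with $|t|\le t_{s-\tau}$ lie in $Q$. At $t=\pm t_s$, every term of $\phi$ other than the $k$th is smaller than it by a factor of at least $e^{\tau/k}>\Delta$. Since $\phi(\pm t_s)\ge0$, the integer $k$ is even and $\phi_k>0$. Also $|\xi|=|\phi_{k-1}|/(k\phi_k)\le t_\sigma$ for $\sigma\in[s,b]$.

Fix $\sigma\in[s,b]$ and $u$ with $\|u\|_\sigma=1$. Define $t_0$ by $\phi_kt_0^k=e^{-\sigma}$, and put $\psi(t)=\langle\nabla F(y+tv),u\rangle$. The interval $[t_0,\Delta^4t_0]$ lies in the range of (3.5). On it, the gradient inequality between $y+tv$ and $y\pm\delta u\in K(\sigma)$ gives

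$$\delta|\psi(t)|\le e^{-\sigma}+t\phi'(t)\le(1+\Delta^2)\phi_kt^k.$$

The constant term of $\psi(t)/t^{k-1}$ is $k\phi_ka(u)$. Lemma 3.2 gives $|a(u)|\le\Delta^{O(1)}t_0\le\Delta^{O(1)}t_\sigma$. □

### 3.2. Accuracy of the sweep

Consider Step B at a $d$-regular level $s$. Since no step exceeds $D\omega\le\Lambda$, we have $\Lambda\le L\le2\Lambda$. We first analyze an ideal sweep based at a point $y$ of a much deeper level set. The method does not know such a point.

**Lemma 3.4.** *Let $s$ be $d$-regular and $y\in(1-\delta)K(s+h)$. Then $J$ is the number of indices with $\kappa_j(s)\le d$, and $k_j=\kappa_j(s)$ for $j\le J$. Put $\pi_1=I$ and*

$$v_j=\pi_je_j,\qquad\pi_{j+1}u=\pi_ju-a_j(\pi_ju)v_j\qquad(j\le J),$$

*where $a_j,\xi_j$ are given by (3.4) for $v_j,k_j$. Then Lemma 3.3 applies to each $v_j$ with some $b\ge s+\ell$, and $|v_j|\approx1$. Every nonzero vector in the range of $\pi_{J+1}$ has degree greater than $d$ at level $s+\ell$.*

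**Proof.** Temporarily let $k_j$ denote the constant value of $\min\{\kappa_j,d+1\}$, and let $J$ count the values at most $d$. We identify these with the computed numbers at the end.

For $j\le J$, the span of $e_j,\dots,e_n$ contains a nonzero vector of degree at most $k_j$ at level $s^-$. On this span $|u|_-\ge\mu_j|u|$. Hence (3.2) gives

$$\mu_j\lesssim e^{-L/k_j}\qquad(j\le J).\tag{3.6}$$

Put $b_j=s+h-3(j-1)\tau$, so that $b_j\ge s+2\tau$ for $j\le n+1$. Let $j\le\min\{J+1,n\}$, and assume inductively that Lemma 3.3 applies to $v_i$ with $b=b_{i+1}$ for all $i<j$. Then $\pi_j$ projects onto $Y_j=\bigcap_{i<j}\ker a_i$ along

$$\operatorname{span}(v_1,\dots,v_{j-1})=\operatorname{span}(e_1,\dots,e_{j-1}).$$

At every level $\sigma\in[s,b_j]$ it is a product of at most $n$ maps of norm $\Delta^{O(1)}$. The same holds for the earlier projections. Therefore

$$\Big\|w+\sum_{i<j}\alpha_iv_i\Big\|_\sigma\approx\|w\|_\sigma+\sum_{i<j}\|\alpha_iv_i\|_\sigma\qquad(w\in Y_j,\ s\le\sigma\le b_j).\tag{3.7}$$

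We claim that

$$\deg_{b_j-\tau}w\ge k_j\qquad(0\ne w\in Y_j).\tag{3.8}$$

If $j>1$ and $k_j=k_{j-1}$, this follows from the claim for $j-1$. Otherwise $k_i\le k_j-1$ for all $i<j$. Suppose that $w$ violates (3.8). By (3.2) and (3.7), every vector of the $j$-dimensional space $\operatorname{span}(v_1,\dots,v_{j-1},w)$ then grows in norm by a factor $\gtrsim e^{\tau/(k_j-1)}$ between levels $b_j-\tau$ and $b_j$. By regularity there is an $(n-j+1)$-dimensional space on which this factor is $\lesssim e^{\tau/k_j}$. The two spaces share a nonzero vector, which contradicts (3.1).

The vector $v_j=\pi_je_j$ lies in $e_j+\operatorname{span}(e_1,\dots,e_{j-1})$. Thus $1\le|v_j|\lesssim1$ and $|v_j|_-\lesssim\mu_j$. By (3.8) and (3.2),

$$\mu_j\gtrsim e^{-L/k_j}.\tag{3.9}$$

Now let $j\le J$. By (3.6), the norm of $v_j$ grows by a factor $\gtrsim e^{L/k_j}$ between $s^-$ and $s$. If $\deg_{s-2\tau}v_j>k_j$, this factor would be

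$$\lesssim\exp\Big(\frac{L-2\tau}{k_j+1}+\frac{2\tau}{k_j}\Big),$$

again contradicting (3.1). Hence $v_j$ has degree exactly $k_j$ on $[s-2\tau,b_j-\tau]$. Lemma 3.3 applies with $b=b_{j+1}$, which completes the induction.

If $J<n$, the last assertion of the lemma is (3.8) for $j=J+1$. If $J=n$, the range is zero.

Finally, (3.6) and (3.9) give $|\ln(1/\mu_j)-L/k_j|\le\omega/10$ for $j\le J$. If $J<n$, they also give $\ln(1/\mu_{J+1})\le L/(d+1)+\omega/10$. Since $L\ge3d^2\omega$, the rules of Section 2.3 recover $J$ and the $k_j$. □

We now pass from $y$ to a known point $c$. The key fact is that convexity forces the derivative of order $k_j-1$ along $v_j$ to be almost affine between these two points.

**Lemma 3.5.** *Let $s$ be $d$-regular. Suppose that*

$$c\in(1-\delta)K(s),\qquad c=y+z,\qquad y\in(1-\delta)K(s+h),\qquad|z|_-\lesssim T^{-3}.\tag{3.10}$$

*Then the sweep from $c$ does not fail, and its output satisfies*

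$$\|\tilde c\|_{s+\ell}\lesssim e^\omega,\qquad\|\tilde v_j\|_{s+\ell}\lesssim e^{\ell/k_j}\quad(j\le J).$$

**Proof.** Use the objects of Lemma 3.4. Define the ideal centers by $c_1=c$ and

$$c_{j+1}=c_j-(\xi_j+a_j(c_j-y))v_j.$$

By Lemma 3.3, the vector $c_j-y-\pi_jz$ has norm $\lesssim1$ at levels $s$ and $s+\ell$. Also $|z|\lesssim1$ and $\|y\|_{s+\ell}\lesssim1$. Thus $|c_j|\lesssim1$, and Lemma 3.4 with (3.2) gives

$$\|c_{J+1}\|_{s+\ell}\lesssim e^{\ell/d}=e^\omega,\qquad\|v_j\|_{s+\ell}\approx e^{\ell/k_j}.\tag{3.11}$$

Put $\eta_j=e^{(j-1)\ell}/T$, so that $1/T\le\eta_j\le e^{-\ell}$ for $j\le n+1$. We show that, after $j-1$ steps of the sweep,

$$|\tilde c-c_j|\le\eta_j,\qquad|\tilde v_i-\pi_je_i|\le\eta_j\quad(j\le i\le J).\tag{3.12}$$

This holds for $j=1$. Assume it for some $j\le J$, and write $k=k_j$ and $\lambda=e^{-s}$.

*Taylor coefficients.* Call $u$ *admissible* if $|u|\lesssim1$ and $|u|_-\lesssim T^{-3}$. The vector $z$ is admissible. By (3.6) and (3.1), so is every $u\in V$ with $|u|\lesssim1$.

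Let $v$ be $v_j$ or $\tilde v_j$. Both lie in $\operatorname{span}(e_1,\dots,e_j)$, so $|v|_-\lesssim e^{-L/k}\le T^{-3}$. Let $x\in[y,c]$. By Lemma 3.1(iii), $x\pm Tv\in K(s^-)\subseteq Q$.

For admissible $u$, let $\psi(t)=\sum_i\psi_it^i$ be either $F'(x+tv)[u]$ or $F''(x+tv)[u,u]$. Applying (3.3) at levels $s$ and $s^-$ gives, for some $\Pi\lesssim1$,

$$|\psi_i|\le\lambda\Pi^{i+2}\quad(i\ge0),\qquad|\psi_i|\le\lambda\Pi^{i+2}T^{-3(i-k+1)}\quad(i\ge k).$$

Since $T\ge2\Pi$, it follows that

$$\sum_{i\le l}|\psi_i|T^i=O_d(\lambda T^l)\quad(l<k),\qquad\sum_{i\ge k}|\psi_i|T^i=O_d(\lambda T^{k-3}).\tag{3.13}$$

*Use of convexity.* Take $\psi(t)=F''(x+tv_j)[u,u]$. Then $\psi(\pm T)\ge0$, and $k-1$ is odd. Hence $|\psi_{k-1}|T^{k-1}$ is at most the sum of the moduli of the other terms. By (3.13), $\psi_{k-1}=O_d(\lambda/T)$. Polarization gives

$$F^{(k+1)}(x)[v_j^{k-1},u,z]=O_d(\lambda/T)$$

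for admissible $u$ and $x\in[y,c]$. Integrating along this segment, we obtain

$$\begin{aligned}F^{(k)}(c)[v_j^{k-1},u]&=F^{(k)}(y)[v_j^{k-1},u]+O_d(\lambda/T),\\F^{(k-1)}(c)[v_j^{k-1}]&=F^{(k-1)}(y)[v_j^{k-1}]+F^{(k)}(y)[v_j^{k-1},z]+O_d(\lambda/T).\end{aligned}\tag{3.14}$$

*The two gradients.* Take $\psi(t)=F'(c+t\tilde v_j)[u]$ and separate odd and even powers in (3.13). This gives

$$\begin{aligned}\frac{\langle g_+-g_-,u\rangle}{2T^{k-1}}&=\frac{F^{(k)}(c)[\tilde v_j^{k-1},u]}{(k-1)!}+O_d(\lambda/T),\\\frac{\langle g_++g_-,\tilde v_j\rangle}{2T^{k-2}}&=\frac{F^{(k-1)}(c)[\tilde v_j^{k-1}]}{(k-2)!}+O_d(\lambda/T).\end{aligned}\tag{3.15}$$

The difference between $\nabla G$ and $\nabla F$ is absorbed in these errors. Indeed, $s<m$ and $\ln T\le\Lambda\le m$, so $\zeta\le\lambda/T$.

*Propagation of errors.* By (3.3), replacing $\tilde v_j$ by $v_j$ on the right of (3.15) costs $O_d(\lambda\eta_j)$. Lemma 3.3 and $|v_j|\approx1$ give

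$$F^{(k)}(y)[v_j^k]\ge\lambda\Delta^{-O(nd)}.$$

As $\eta_j\le e^{-d\omega}$, the denominator in (2.2) is positive. Dividing and using (3.14), we find

$$\tilde a(u)=a_j(u)+O_d(\eta_j)|u|\quad(u\in V),\qquad\tilde\xi=\xi_j+a_j(z)+O_d(\eta_j).$$

Since $\tilde c-c\in V$, it follows that

$$\tilde\xi+\tilde a(\tilde c-c)=\xi_j+a_j(c_j-y)+O_d(\eta_j).$$

All errors after step $j$ are therefore $O_d(\eta_j)$, which is at most $\eta_{j+1}$. This proves (3.12).

The final errors have norm at most $e^{-\ell}$ at level $s$. By (3.2) they have norm $\lesssim1$ at level $s+\ell$. The lemma now follows from (3.11). □

Call a general step an *event* if the anchor is reset or cut in it. Count termination as one more event. A step at level $s$ is *$d$-settled* if some later step starts at a level at least $s+h$ and no event occurs after the former step up to and including the latter. This property is used only in the analysis of a completed run.

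**Lemma 3.6.** *In a $d$-settled step at a $d$-regular level, an attempt with cutoff $d$ succeeds.*

**Proof.** We first verify (3.10) for each starting point $q$ of Step B.1. If an ellipsoid $E'$ contains $0$ and $0<\alpha\le1$, then

$$E'[\alpha]\subseteq(1-\alpha/3)E'[2\alpha].\tag{3.16}$$

We have $q=x+(c'-x)/(8\rho)$ with $x\in S$ and $c'\in E[1/(2\rho)]$. By (3.16), $c'\in(1-1/(6\rho))S$. Hence $q\in(1-\delta)K(s)$.

Since $x,c'\in A$ and $x-c_A\in Z$, we also have $q\in A[1/(4\rho)]+Z$. The later step verifies Lemma 2.3(ii) for the same $A$ and $Z$, so $A[1/(2\rho)]\subseteq K(s+h)+Z$. By (3.16),

$$q\in(1-\delta)K(s+h)+2Z.$$

The set $Z$ was formed at a level greater than $s-\Lambda\ge s^-$, and $\|\cdot\|_\sigma$ increases with $\sigma$. Thus $|z|_-\lesssim T^{-3}$ on $2Z$, and (3.10) holds.

By Lemma 3.5, all vectors $w_i$ and all vectors of $K(s+\ell)-\tilde c_0$ have norm at most $e^{2\omega}$ at level $s+\ell$. Measure volumes in the basis $(e_i)$. The matrix with columns $w_i$ is triangular, with determinant

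$$W=\prod_{j\le J}e^{-\ell/k_j}.$$

The basis $v_1,\dots,v_J,\pi_{J+1}e_{J+1},\dots,\pi_{J+1}e_n$ has determinant one. By Lemma 3.3 and (3.11), the coordinates of a point of $K(s+\ell)$ in this basis are $\lesssim e^{-\ell/k_j}$ for $j\le J$. The remaining coordinates are its $e_i$-coordinates, and are $\lesssim1$. Therefore $\operatorname{Vol}K(s+\ell)\le e^{n\omega/10}W$.

Any $n$ vectors of norm at most $e^{2\omega}$ at level $s+\ell$ have determinant of modulus at most $n!\,e^{2n\omega}\operatorname{Vol}K(s+\ell)$. By Cramer's rule, the coordinates of $K(s+\ell)-\tilde c_0$ in the basis $(w_i)$ are at most $e^{3n\omega}/n$ in modulus. Thus $K(s+\ell)\subseteq E_0$.

Finally, $K(s+\ell)$ contains the points $\pm e^{-2\omega}w_i$. Hence

$$\operatorname{Vol}E_0/\operatorname{Vol}K(s+\ell)\le n!\,e^{3n^2\omega+2n\omega}\le e^{6n^2\omega},$$

and (2.1) holds. □

### 3.3. Complexity bound

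**Lemma 3.7.** *The EE method attains (2.3) with at most $(2n)^{O(1)}m^{3/4}\ln^2m\,\ln\Delta$ calls.*

**Proof.** If $m<\Lambda$, only the initialization is performed. It costs $O(n^3\Lambda)$ calls, which is within the bound. Assume that $m\ge\Lambda$.

Between resets the anchor contains a translate of $Z$, and its initial volume is $(2T^3)^n\operatorname{Vol}Z$. It is therefore cut $O(n^2\ln T)$ times. The total number of events and anchor cuts is

$$O\big((m/\Lambda)\,n^2\ln T\big)=O(n^2D^2).$$

Say that a step has type $d$ if it raises the level by $d\omega$. At most $1+t/(d\omega)$ such steps start in an interval of length $t$. In particular, there are $O(D^3)$ steps of type $D$.

By Lemma 3.6, a step of type $d<D$ either starts at a level that is not $2d$-regular or is not $2d$-settled.

The levels that are not $2d$-regular, including those below $2\Lambda$, are covered by $2nd+1$ intervals of length $3\Lambda$. They account for $O(n^2D^3)$ steps of type $d$.

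If a step is not $2d$-settled, consider the first later event and the step immediately preceding that event. The level of this preceding step exceeds the level of our step by less than $(3n+2)(2d)^2\omega$. Each event therefore accounts for $O(nd)$ steps of type $d$, giving $O(n^3D^2d)$ steps in all.

Summing over the powers of two $d$ gives $O(n^3D^3\ln m)$ general steps. Each makes $O(\ln m)$ attempts, costing $O(n^4\omega)$ calls each. Lemma 2.3 is used once per step and once per anchor cut. Since $D^3\le8m^{3/4}$, the bound follows. □

**Theorem 3.1.** *Let $f$ satisfy Assumption 1, let $0<\varepsilon\le1/3$, and put $m=\ln(3/\varepsilon)$. There is an absolute constant $c$ such that, with*

$$\mathcal N=(2n)^c\,m^{3/4}\ln^2m\,\ln(m/r),$$

*the following hold for deterministic methods that query $f$ and $\nabla f$ in $Q_0$.*

(i) *If $f$ has a minimizer over $Q_0$ in $[-1,1]^n$, then $\mathcal N$ calls suffice to find $x\in Q_0$ with $f(x)\le\min_{Q_0}f+\varepsilon$.*

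(ii) *If $X\subseteq[-1,1]^n$ is a known nonempty polytope with $\Phi$ nonempty faces, including $X$ itself, then $\Phi\mathcal N$ calls suffice to find $x\in X$ with $f(x)\le\min_Xf+\varepsilon$.*

**Proof.** (i) Apply Lemma 2.1 with $H=\mathbb R^n$, and then Lemma 3.7. Since $f\le G$ and $\min G\le\min f+e^{-m}$, inequality (2.3) gives error at most $3e^{-m}$.

(ii) Run the method with $m'=\ln((2n+1)/\varepsilon)$ in place of $m$, which affects only the constant $c$. For each face of positive dimension, apply Lemmas 2.1 and 3.7 on its affine hull. Take the resulting points and the vertices of $X$ as candidates, and return a candidate in $X$ with the least value of $G$.

We claim that, for a face $X'$ of dimension $i$, some candidate in $X$ has $G\le\min_{X'}G+2ie^{-m'}$. This is clear for vertices. It is also clear if the point computed for $X'$ lies in $X$. Otherwise, the segment from a minimizer of $G$ on $X'$ to that point meets a proper face of $X'$. By convexity, $G\le\min_{X'}G+2e^{-m'}$ at the meeting point, and induction applies. Taking $X'=X$ gives error at most $(2n+1)e^{-m'}=\varepsilon$. □

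## 4. A lower bound

The dependence on $m$ in Theorem 3.1 must be at least a fractional power. The notation of the following proof is local to this section.

**Theorem 4.1.** *Let $n\ge1$, $0<r\le1$ and $N\ge2$. For every deterministic method making at most $N$ calls, there is a function satisfying the hypotheses of Theorem 3.1(i) on which its error is at least $\exp(-O(N^2\ln N))$. Hence $\Omega(\sqrt{m/\ln m})$ calls are necessary as $\varepsilon\to0$.*

**Proof.** It suffices to use functions of the first coordinate, so let $n=1$. We may assume that exactly $N$ calls are made. Put

$$d=2N+2,\qquad d_j=d-2j,\qquad\beta=1/(2000d^2),\qquad L_j=\beta^j.$$

Define weights by $C_d=1$, by $C_l=L_iC_{l+1}$ for $l\in\{d_i,d_i+1\}$ and $1\le i\le N$, and by $C_l=0$ for $l>d$. Then

$$C_{l+k}\le C_lL_j^{-k}\qquad(l\ge d_j).\tag{4.1}$$

After queries $x_1,\dots,x_j$, the adversary holds a polynomial consistent with its answers, of the form

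$$p(x)=\sum_{l=d_j}^dc_l(x-a)^l,\qquad|c_l-C_l\mathbf 1_{\{l\text{ even}\}}|\le C_l/10.\tag{4.2}$$

It starts with $p=x^d$ and $a=0$.

For odd $l$ we have $C_l^2=C_{l-1}C_{l+1}$. By the arithmetic-geometric mean inequality, the odd terms of $p''$ are absorbed by one fifth of the nominal even terms $l(l-1)C_l(x-a)^{l-2}$. Thus $p$ is convex and is minimized at $a$. When $j=N$, we also have $p''\ge C_2$.

*Moving the minimizer.* Given the next query $x_{j+1}$, choose $a'=a\pm4L_{j+1}$ with $|a'-x_{j+1}|\ge4L_{j+1}$. The moves decrease geometrically, so $|a'|\le1$ and $|a'-x_i|\ge L_i$ for all $i\le j$. Put $t=x-a'$ and

$$\Omega(t)=\prod_{i\le j}\Big(1+\frac t{a'-x_i}\Big)^2.$$

On the circle $|t|=L_i$ we have $|\Omega|\le5\prod_{i<l\le j}(L_i/L_l)^2$. Cauchy's estimate, with $2(j-i)\le k\le2(j-i)+2$, gives

$$|\Omega_k|\le5C_{d_j+k}/C_{d_j}.\tag{4.3}$$

This also holds for $j=0$. The coefficient of $t^k$ in $1/\Omega$ has modulus at most $(\sum_i2/L_i)^k\le(4/L_j)^k$.

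Write $p=\sum_lb_lt^l$ and $\theta=4d\beta$. The binomial formula and (4.1) give

$$|b_l-c_l|\le4\theta C_l\quad(l\ge d_j),\qquad|b_{d_j-k}|\le4C_{d_j}(\theta L_j)^k\quad(k\ge1).$$

Let $q$ be the Taylor polynomial of $p/\Omega$ of degree $d_j-1$ at $t=0$. Then $|q_{d_j-k}|\le8C_{d_j}(\theta L_j)^k$. By (4.1) and (4.3), the coefficient of $t^l$ in $\Omega q$ has modulus at most $80\theta C_l$ for $l\ge d_j$.

The polynomial $p-\Omega q$ thus has degree at most $d$ and vanishes to order $d_j$ at $a'$. It has the same values and derivatives as $p$ at $x_1,\dots,x_j$. Its coefficients differ from $c_l$ by at most $84\theta C_l$.

*Answering the query.* The adversary answers with

$$p-\Omega q+C_{d_{j+1}}t^{d_{j+1}}\Omega,$$

centered at $a'$. The added term preserves the earlier answers and supplies the new lowest coefficient in (4.2). By (4.3), it changes each other coefficient by at most $5\beta C_l$.

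After $N$ queries, treat the output $\hat x$ as $x_{N+1}$ and move the minimizer once more, without adding a term. The accumulated relative changes are at most $84\theta(N+1)+5\beta N<1/10$, so (4.2) holds throughout. For the final polynomial,

$$p(\hat x)-\min p\ge\tfrac12C_2(4L_{N+1})^2\ge\beta^{(N+1)(N+2)}.$$

We have $|p|\le2d\,4^d$ on the complex disc of radius $3$. Dividing the polynomial and all answers by this fixed number gives Assumption 1 and proves the theorem. □

**Remark 4.1.** For $n=1$, the exponent $1/2$ is attained in the setting of Theorem 3.1(i). With $O(\sqrt m+\ln(1/r))$ calls, bisection finds an interval of length at most $re^{-\sqrt m}$ that contains a minimizer. Cauchy's estimate gives $|f^{(k)}|/k!\le r^{-k}$. Interpolation at $\lceil\sqrt m\rceil$ points therefore approximates $f$ on this interval within $e^{-m}$, and a minimizer of the interpolant on the interval is $\varepsilon$-optimal.
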